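\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[left=1in,right=1in,top=1in,bottom=1.5in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\cO}{{\mathcal{O}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\mills}{\mathsf{M}}
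\newcommand{\ind}{\mathbf{1}}
\newcommand{\Wm}[2]{\|#1\|_{W^{m,\infty}(#2)}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Co}[Th]{Corollary}

\title{Size--Weight Trade-offs for Division and Exponentiation\\ in Neural Networks with GELU Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We prove upper and lower bounds on the number of parameters that a feedforward GELU network with weights bounded by $B$ needs to approximate division and the exponential function.
    Let $\Lambda = \log(1/\eps) + mN + m \log m$.
    Whenever $\log B$ exceeds a constant multiple of $\Lambda$, a network with $\cO(\log(\Lambda / \log\log B))$ parameters approximates $x/y$ on $[-1,1] \times [2^{-N},1]$ within $\eps$, together with its derivatives up to order $m$.
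    These derivatives obey a global bound of optimal order that does not depend on $\eps$.
    In particular, with large weights an absolute constant number of parameters suffices for all $\eps$, $m$ and $N$.
    An analogous result holds for the exponential.
    Conversely, for fixed $m$, the size of any approximator is at least of the order of the cube root of our upper bound.
    Thus, at any sufficiently large fixed size, the best error lies between two negative powers of $\log B$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how many parameters a neural network with the Gaussian Error Linear Unit (GELU) activation \citep{hendrycks} needs in order to divide two numbers or to evaluate the exponential, when derivatives up to order $m$ have to be approximated as well.
Both operations are standard building blocks in the theory of score-based generative models \citep{oko,yp_score}.
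The input of such models is unbounded, so the approximator must also stay under control outside the set where it is accurate.

The closest work to ours is \cite{yp}.
Its authors approximate $x/y$ within $\eps$ in $W^{m,\infty}([-1,1] \times [2^{-N},1])$ with $\cO(m^{21} N^5 \log^4(1/\eps))$ parameters and $e^{-x}$ on a half-line with $\cO(m^{12}\log^4(1/\eps))$ parameters, and they bound the derivatives of both networks globally.
In the uniform norm, polylogarithmic sizes for division and rational functions are known for ReLU \citep{telgarsky,oko,holk} and for smooth activations \citep{tang}.
Since a smooth activation multiplies two numbers at constant cost, one can also emulate a quadratically convergent iteration for the reciprocal, which takes $\cO(N + \log\log(1/\eps))$ steps.
Constructions of this kind appear in \citet[Lemma 4.5]{kidger} and \citet[Proposition A.9 and Corollary A.5]{kratsios}.
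In all these results the size grows as $\eps \to 0$.
Arbitrary accuracy at a fixed size is available for specially chosen activations \citep{yarotsky,li}, but Pfaffian activations such as GELU admit no universal architecture of fixed size \citep[Theorem 5]{yarotsky}.
That obstruction says nothing about an individual target such as $1/y$.

We show that the size is governed by the ratio of the required precision to $\log\log B$, where $B$ is the weight magnitude.
Put $\Lambda = \log(1/\eps) + mN + m\log m$.
If $\log B$ exceeds a constant multiple of $\Lambda$, then the smallest number $S$ of non-zero weights in an approximator of division satisfies
\begin{align}
    \label{eq:summary}
    \log^{1/3}\left(\frac{N + \log(1/\eps)}{\log\log B}\right) \lesssim S \lesssim \log\left(\frac{\Lambda}{\log\log B}\right).
\end{align}
The same holds for the exponential, with $N = 1$.
For $\log B \asymp \Lambda$, which is less than \cite{yp} require, the size is $\cO(\log(mN\log(1/\eps)))$.
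For $\log\log B \gtrsim \Lambda$ it is bounded by an absolute constant.
The lower bound shows that such large weights are unavoidable at bounded size.
We do not close the gap between the exponents $1/3$ and $1$ in \eqref{eq:summary}.

The proofs rest on three ideas.
First, the Gaussian tail can divide: the Mills ratio of a large number $t$ is close to $1/t$, and a bounded number of neurons approximates this ratio.
Second, one multiplication by a Gaussian bump roughly halves the logarithmic range of the denominator, which replaces $N$ by $\log N$ in the size.
Third, if a network of fixed size degenerates along an analytic curve and the arguments of its nonlinear neurons stay bounded, then its limit is an entire function of polynomial growth on the real line.
Neither $1/x$ nor $e^{-x}$ is such a function, and effective real algebraic geometry turns this observation into the lower bound.

\medskip
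\noindent
\textbf{Paper structure.}\quad
Section \ref{sec:prelim} fixes the setting.
Section \ref{sec:main} contains the constructions and the lower bound.
Three proofs are postponed to Appendix \ref{sec:deferred}, and Appendix \ref{sec:aux} collects auxiliary facts.

\medskip
\noindent
\textbf{Notation.}\quad
We write $a \vee b = \max\{a,b\}$ and $a \wedge b = \min\{a,b\}$.
As in \cite{yp}, $\log x = \ln(x \vee e)$, so that $\log x \geq 1$.
The constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $\cO(\cdot)$ are absolute.
For $\bk \in \Z_+^d$, the symbol $\partial^\bk$ stands for the partial derivative of order $|\bk| = k_1 + \dots + k_d$.
The indicator of a condition is $\ind(\cdot)$.

\section{Preliminaries and notations}
\label{sec:prelim}

\noindent
\textbf{Norms.}\quad
For a vector or a matrix, $\|\cdot\|_\infty$ is the largest modulus of an entry and $\|\cdot\|_0$ counts the non-zero entries.
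The complex $\rho$-neighborhood of $X \subseteq \R^d$ is
\begin{align*}
    X[\rho] = \{z \in \CC^d : \|z - x\|_\infty \leq \rho \text{ for some } x \in X\}.
\end{align*}

\medskip
\noindent
\textbf{Smoothness spaces.}\quad
All our functions are smooth, and we set $\Wm{f}{X} = \max_{|\bk| \leq m} \sup_{x \in X} |\partial^\bk f(x)|$.
If $f$ is holomorphic near $X[\rho]$ and $\rho \leq 1$, then Cauchy's inequality gives
\begin{align}
    \label{eq:cauchy}
    \Wm{f}{X} \leq m! \, \rho^{-m} \sup_{z \in X[\rho]} |f(z)|.
\end{align}
For $R \geq 1$, we call a map $G$ \emph{$R$-regular on $X$} if it is holomorphic near $X[1/R]$ and $\|G\|_\infty \leq R$ on $X[1/R]$.
The inequality $\log\lambda \leq 1 + \lambda/m + \log m$ will be used in the form
\begin{align}
    \label{eq:mlog}
    m \log \lambda \leq 3\lambda \quad \text{whenever } \lambda \geq m \log m.
\end{align}

\medskip
\noindent
\textbf{Neural networks.}\quad
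The activation is built from the standard Gaussian density and distribution function:
\begin{align*}
    \gamma(x) = \frac{e^{-x^2/2}}{\sqrt{2\pi}}, \quad \Phi(x) = \int_{-\infty}^x \gamma(u) \, \dd u, \quad \gelu(x) = x\Phi(x).
\end{align*}
These three functions are entire.
Given $L \in \N$ and $W = (W_0, \dots, W_L) \in \N^{L+1}$, the class $\NN(L,W,S,B)$ consists of the maps
\begin{align*}
    \varphi = T_L \circ \gelu \circ T_{L-1} \circ \dots \circ \gelu \circ T_1, \quad T_j(x) = A_j x - b_j, \quad A_j \in \R^{W_j \times W_{j-1}}, \quad b_j \in \R^{W_j},
\end{align*}
where $\gelu$ acts coordinatewise, $\sum_j (\|A_j\|_0 + \|b_j\|_0) \leq S$, and $\|A_j\|_\infty \vee \|b_j\|_\infty \leq B$ for all $j$.
This is the class considered in \cite{yp}.

\section{Main results}
\label{sec:main}

Subsection \ref{subsec:elem} reduces the construction of networks to that of circuits with a few kinds of gates.
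Subsection \ref{subsec:rec} builds circuits for the reciprocal and for a step function.
The upper bounds, Theorems \ref{th:exp} and \ref{th:div}, are proved in Subsection \ref{subsec:exp_div}, and the lower bound, Theorem \ref{th:lower}, in Subsection \ref{subsec:lower}.

\subsection{Approximation of elementary operations}
\label{subsec:elem}

To control a network on the whole space, we clip its input, as proposed in \citet[Lemma 3.5]{yp}.
For $a < b$ and $\alpha \geq 1$, let
\begin{align*}
    c_{a,b,\alpha}(z) = a + \alpha^{-1}\gelu(\alpha(z - a)) - \alpha^{-1}\gelu(\alpha(z - b)).
\end{align*}
We need to know how this function behaves off the real axis.

\begin{Lem}[clipping in the complex plane]
    \label{lem:clip}
    There is an absolute constant $C_1 \geq 1$ with the following property.
    Let $x \in \R$, let $\bar x$ be the point of $[a,b]$ closest to $x$, and put $d = |x - a| \wedge |x - b|$.
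    Then, for all $z \in \CC$ with $|z - x| \leq (d + 1/\alpha)/4$,
    \begin{align*}
        (i) &\quad |c_{a,b,\alpha}(z) - \bar x| \leq |z - x| + C_1/\alpha, \\
        (ii) &\quad |c_{a,b,\alpha}(z) - z| \leq C_1 e^{-\alpha d/2}, \quad \text{provided that } x \in [a,b] \text{ and } d \geq 1/\alpha.
    \end{align*}
\end{Lem}

\begin{proof}
    Put $\rho = (d + 1/\alpha)/4$.
    Both $w = \alpha(z-a)$ and $w = \alpha(z-b)$ satisfy $|\Re w| \geq \alpha(d - \rho) = (3\alpha d - 1)/4$ and $|\Im w| \leq (\alpha d + 1)/4 \leq 1 + |\Re w|/2$.
    Let $\hat z$ equal $a$, $z$ or $b$ according to whether $\Re z < a$, $a \leq \Re z < b$ or $\Re z \geq b$.
    Lemma \ref{lem:mills}$(ii)$ gives
    \begin{align*}
        |c_{a,b,\alpha}(z) - \hat z| \leq C_1 \alpha^{-1} e^{-\alpha d/2}.
    \end{align*}
    Claim $(i)$ follows because $|\hat z - \bar x| \leq |z - x|$.
    Under the conditions of $(ii)$ we have $\rho \leq d/2$, and so $\hat z = z$.
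\end{proof}

Our approximators are most easily described as circuits.

\begin{Def}[circuits]
    A \emph{gate} is a function of the form $\ell_1 \cdot \ell_2$, $\Phi \circ \ell_1$ or $\gamma \circ \ell_1$, where $\ell_1, \ell_2$ are real affine functions.
    A \emph{layer} is a map whose coordinates are gates.
    A \emph{circuit of length $k$} on a bounded set $X \subset \R^d$ is a composition $G = G_k \circ \dots \circ G_1$ of layers.
    Its \emph{cost} is $\sum_{i=1}^k \log R_i$, where $R_i \geq e$ bounds in absolute value the coefficients of the affine functions in $G_i$, as well as the inputs of $G_i$ when the input of $G$ ranges over $X$.

    A \emph{clipped circuit} is a function $G \circ G_0$ on $\R^d$, where each coordinate of $G_0$ has the form $c_{a,b,\alpha} \circ \ell$ with an affine $\ell$, and $G$ is a circuit on $G_0(\R^d)$.
    Its length is that of $G$.
    Its cost is that of $G$ plus $\log R_0$, where $R_0 \geq e$ bounds all the parameters $|a|, |b|, \alpha$ and the coefficients of the functions $\ell$.
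\end{Def}

The input and output dimensions of all layers in this paper are bounded by an absolute constant.
Affine functions are gates, and circuits are entire functions.
Lengths and costs add under composition.
Two circuits with lengths $k_1, k_2$ and costs $H_1, H_2$ can be run in parallel with length $\cO(k_1 + k_2)$ and cost $\cO(H_1 + H_2)$.
Indeed, their outputs are bounded by $e^{\cO(H_1 + H_2)}$, so we may scale an output into $[-1,1]$, copy it through the remaining layers at unit cost each, and scale it back.
The same applies to clipped circuits.

\begin{Lem}[emulation of clipped circuits]
    \label{lem:emul}
    Let $F : \R^d \to \R$ be a clipped circuit of length $k$ and cost $H$.
    For all $m \in \N$ and $\eps \in (0,1)$, there is $\varphi \in \NN(L,W,S,B)$ with $\Wm{\varphi - F}{\R^d} \leq \eps$ and
    \begin{align*}
        L = k + 2, \quad \|W\|_\infty \lesssim 1, \quad S \lesssim k, \quad \log B \lesssim \log(1/\eps) + mH + m\log m.
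    \end{align*}
\end{Lem}

\begin{proof}
    We use the classical device of differentiating a neuron with respect to its parameters; see, for instance, \cite{pinkus}.
    Write $\sigma = \gelu$.
    From $\sigma' = \Phi + z\gamma$, $\sigma'' = (2 - z^2)\gamma$ and $\sigma''' = (z^3 - 4z)\gamma$ we obtain
    \begin{align*}
        \gamma = \frac{\sigma'' + z\sigma' - \sigma}{2}, \quad
        \Phi = \sigma' + \frac{\sigma''' + z\sigma''}{2}, \quad
        z^2 = \frac{\partial_w^2 \, \sigma(wz)\big|_{w=0}}{2\gamma(0)}.
    \end{align*}
    Each right-hand side is a fixed linear combination of derivatives of order at most three of $\sigma(wz + b)$ with respect to $(w,b)$, taken at $(1,0)$ or $(0,0)$.
    Replace them by forward difference quotients with step $h \leq 1/3$.
    The functions $\sigma', \dots, \sigma^{(4)}$ are bounded on $\R[2]$, so for $R \geq 1$ the error on $\{|z| \leq R, \ |\Im z| \leq 1\}$ is $\cO(R^4 h)$.
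    The resulting networks have one hidden layer, $\cO(1)$ neurons and weights $\cO(h^{-3})$.

    Let $F = G_k \circ \dots \circ G_1 \circ G_0$, let $X_i$ be the set of real inputs of $G_i$, and let $K$ be a large absolute constant.
    For $i \geq 1$, each affine function $\ell$ in $G_i$ satisfies $|\ell| \lesssim R_i^2$ and $|\Im \ell| \leq 1/2$ on $X_i[1/(KR_i^4)]$.
    Hence $G_i$ is $KR_i^4$-regular on $X_i$.
    By Lemma \ref{lem:clip}$(i)$, this is also true for $i = 0$.
    In view of $4\ell_1\ell_2 = (\ell_1 + \ell_2)^2 - (\ell_1 - \ell_2)^2$, for any $\delta \in (0,1)$ the previous paragraph provides a network $\tilde G_i$ with one hidden layer, $\cO(1)$ neurons and weights $(R_i/\delta)^{\cO(1)}$ that is within $\delta$ of $G_i$ on $X_i[1/(KR_i^4)]$.
    The map $\tilde G_0 = G_0$ is already such a network.

    Now apply Lemma \ref{lem:stab}$(ii)$, in which $\log P \lesssim H$, with $\delta = \eps / (m!\,(2P)^{m+1})$.
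    It shows that $\varphi = \tilde G_k \circ \dots \circ \tilde G_0$ has the required accuracy.
    Merging adjacent affine maps gives the stated configuration.
\end{proof}

\subsection{Approximation of the reciprocal and the step function}
\label{subsec:rec}

The next lemma is the core of the upper bounds.
Its parameter $\nu$ trades length for cost.
We follow the scheme of \cite{goldschmidt}, in which the denominator is multiplied by factors that drive it to one.
The classical factor $2 - y$ is used only at the end.

\begin{Lem}[circuit for the reciprocal function]
    \label{lem:rec}
    There is an absolute constant $C_2 \geq 2$ such that, for all integers $n \geq 1$, $\nu \geq 8$ and every $\lambda \geq n$, some circuit $r$ on $J = [2^{-n}, 2^n]$ satisfies
    \begin{align*}
        |r(z) - 1/z| \leq e^{-\lambda} \quad \text{for all } z \in J[2^{-C_2 n}].
    \end{align*}
    It has length $\cO(\log(\lambda/\nu))$ and cost $\cO(n + \log\lambda + 2^{12\nu})$.
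\end{Lem}

\begin{proof}
    Put $\tau = 2^{-\nu}$.
    For entire functions $\mu_1, \mu_2, \dots$ specified below, define
    \begin{align*}
        y_0 = 2^{-n} z, \quad y_j = y_{j-1}\,\mu_j(y_{j-1}), \quad r(z) = 2^{-n} \prod_j \mu_j(y_{j-1}).
    \end{align*}
    Then $z\,r(z)$ is the last of the numbers $y_j$.

    \step{Step 1: shrinking the range.}
    For $z \in J$ we have $y_0 \in [2^{-n_0}, 1]$ with $n_0 = 2n$.
    As long as $n_{j-1} > \nu$, set
    \begin{align*}
        M_j = 2^{n_{j-1}/2}, \quad \mu_j(y) = \frac{1 + M_j e^{-M_j^2 y^2/2}}{2}, \quad n_j = \frac{n_{j-1}}{2} + 2.
    \end{align*}
    For $y \in [0,1]$ we have $0 < \mu_j(y) \leq M_j$ and $y\mu_j(y) \leq (1 + e^{-1/2})/2 \leq 1$.
    If $y \geq 1/M_j$, then $y\mu_j(y) \geq 1/(2M_j)$.
    If $M_j^{-2} \leq y \leq 1/M_j$, then $y\mu_j(y) \geq e^{-1/2}/(2M_j) \geq 1/(4M_j)$.
    By induction, $y_j \in [2^{-n_j}, 1]$ for $z \in J$.
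    Since $n_{j-1} > 8$ implies $n_j \leq 3n_{j-1}/4$, the process stops after $q \lesssim \log(n/\nu)$ steps, with $n_q \leq \nu \wedge 2n$ and $\sum_{j \leq q} \log M_j \lesssim n$.

    The map $y \mapsto y\mu_j(y)$ is $3M_j$-regular on $[0,1]$.
    Thus Lemma \ref{lem:stab}$(i)$ applies with $P = 2^{\cO(n)}$.
    Choose $C_2$ so that $P\,2^{-C_2 n} \leq 2^{-2n-1}$.
    Then, for $z \in J[2^{-C_2 n}]$, the number $y_q$ is within $2^{-n_q - 1}$ of $[2^{-n_q}, 1]$, and therefore
    \begin{align}
        \label{eq:yq}
        \Re y_q \geq \tau/2, \quad |y_q| \leq 2.
    \end{align}

    \step{Step 2: dividing with the Gaussian tail.}
    Let $\mills(w) = \Phi(-w)/\gamma(w)$ be the Mills ratio, and take
    \begin{align*}
        \mu_{q+1}(y) = \frac{\sqrt{2\pi}}{\tau^2} \, \Phi\left(-\frac{y}{\tau^2}\right) \frac{\gamma(\tau^{-6} - \tau^2 y^2/2)}{\gamma(\tau^{-6})}.
    \end{align*}
    The last fraction has a constant denominator and equals $\exp\{y^2/(2\tau^4) - \tau^4 y^4/8\}$.
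    Consequently,
    \begin{align*}
        y\,\mu_{q+1}(y) = w\,\mills(w)\, e^{-\tau^4 y^4/8}, \quad w = y/\tau^2.
    \end{align*}
    For $y = y_q$, Lemma \ref{lem:mills}$(i)$ and \eqref{eq:yq} give $|w\mills(w) - 1| \leq 4\tau^2$ and $|e^{-\tau^4 y^4/8} - 1| \leq 4\tau^4$.
    As $\tau \leq 2^{-8}$, we conclude that $|y_{q+1} - 1| \leq \tau$.
    For $z \in J$ we also have $y_{q+1} \in (0,1)$ and $0 < \mu_{q+1}(y_q) \leq M_{q+1}$, where $M_{q+1} = 1/\tau$.

    \step{Step 3: squaring the error.}
    Let $k \in \Z_+$ be the smallest integer with $\nu 2^k \geq 4\lambda$, so that $k \lesssim \log(\lambda/\nu)$.
    Make $k$ further steps with $\mu_j(y) = 2 - y$ and $M_j = 2$.
    In these steps $1 - y_j = (1 - y_{j-1})^2$.
    Since $|z| \geq 2^{-n-1}$ on $J[2^{-C_2 n}]$, it follows that
    \begin{align*}
        |r(z) - 1/z| \leq 2^{n+1} \tau^{2^k} \leq 2^{n + 1 - 4\lambda} \leq e^{-\lambda}.
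    \end{align*}

    \step{Step 4: deriving the length and the cost.}
    The circuit stores $y_j$ and $\pi_j = \prod_{i \leq j} (\mu_i(y_{i-1})/M_i)$, both of which lie in $[0,1]$ for $z \in J$.
    One update of this pair takes $\cO(1)$ layers.
    Its cost is $\cO(\log M_j)$ in Step 1, $\cO(\tau^{-12})$ in Step 2, and $\cO(1)$ in Step 3.
    The first layer computes $y_0$ at cost $\cO(n)$.
    The last one multiplies the final $\pi_j$ by $2^{-n}\prod_j M_j$ at cost $\cO(n + \nu + k)$.
    Summing these contributions finishes the proof.
\end{proof}

With a reciprocal at hand, we can build a step function whose derivatives do not grow with the accuracy.

\begin{Lem}[circuit for a smooth step function]
    \label{lem:step}
    For every $m \in \N$, every $\lambda \geq m\log m$ and every integer $\nu \geq 8$, there is a clipped circuit $\theta : \R \to \R$ such that
    \begin{align*}
        (i) &\quad \Wm{\theta}{\R} \leq \exp\{\cO(m\log m)\}, \\
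        (ii) &\quad \Wm{\theta}{(-\infty,0]} \vee \Wm{1 - \theta}{[1,+\infty)} \leq e^{-\lambda}.
    \end{align*}
    It has length $\cO(\log(\lambda/\nu))$ and cost $\cO(\log\lambda + 2^{12\nu})$.
\end{Lem}

The proof is given in Appendix \ref{sec:step_proof}.
The counterpart of $(i)$ in \citet[Lemma 3.3]{yp} contains a factor $\log^{\cO(m)}(1/\eps)$.
Its absence here is what makes our global bounds independent of $\eps$.

\subsection{Approximation of the exponent and the division}
\label{subsec:exp_div}

We start with the exponential, which is a quotient of two shifted Gaussian densities.

\begin{Th}[approximation of the exponential function]
    \label{th:exp}
    There is an absolute constant $C_0$ with the following property.
    Let $f_{exp}(x) = e^{-x}$, $m \in \N$, $\eps \in (0,1)$ and $\Lambda = \log(1/\eps) + m\log m$.
    For every $B$ with $\log B \geq C_0\Lambda$, there is $\varphi_{exp} \in \NN(L,W,S,B)$ such that
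    \begin{align*}
        (i) &\quad \Wm{\varphi_{exp} - f_{exp}}{[-1,+\infty)} \leq \eps, \\
        (ii) &\quad \Wm{\varphi_{exp}}{\R} \leq \exp\{\cO(m\log m)\}.
    \end{align*}
    Its configuration satisfies $\|W\|_\infty \lesssim 1$ and $L \vee S \lesssim \log(\Lambda/\log\log B)$.
\end{Th}

\begin{proof}
    Let $K \geq 8$ be a constant to be fixed in Step 2.
    Until then, hidden constants do not depend on it.
    Let $\lambda \in [K\Lambda, 2K\Lambda]$ be a power of two.
    The integers $\nu \geq 8$ and $j \in \{0, \log_2\lambda\}$ will be chosen in Step 3.

    \step{Step 1: approximation on a segment.}
    Put $\kappa = 2^{-j}\lambda$ and $\rho_0 = 2^{-5C_2}$, and take $r$ from Lemma \ref{lem:rec} with $n = 5$.
    Writing $v = u/\lambda$, define
    \begin{align*}
        g(u) = \Big(e^{\kappa^2/2}\,\gamma(\kappa + v)\, r(\gamma(v))\Big)^{2^j} = e^{-u}\,\big(\gamma(v)\, r(\gamma(v))\big)^{2^j}.
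    \end{align*}
    Let $X = [-4, \lambda + 2]$ and $u \in X[\rho_0]$.
    Then $v$ lies in the $\rho_0$-neighborhood of $[-1,2]$, where $|\gamma'| \leq 1$.
    Hence $\gamma(v)$ is within $\rho_0$ of $\gamma([-1,2]) \subset [2^{-5}, 1/2]$, and $|\gamma(v)r(\gamma(v)) - 1| \leq e^{-\lambda}$.
    Since $2^j \leq \lambda$, we obtain
    \begin{align}
        \label{eq:g_exp}
        |g(u) - e^{-u}| \lesssim \lambda e^{-\lambda}, \quad u \in X[\rho_0].
    \end{align}
    The power is computed by $j$ squarings, whose inputs are $\cO(1)$ on $X$.
    So $g$ is a circuit on $X$ of length $\cO(j + \log(\lambda/\nu))$ and cost $\cO(\kappa^2 + \log\lambda + 2^{12\nu})$.

    \step{Step 2: extension to the real line.}
    Let $\alpha = 2C_1\lambda/\rho_0$, $\rho = 1/(4\alpha)$ and $c = c_{-3,\lambda+1,\alpha}$.
    Consider $x \in \R$ and $|z - x| \leq \rho$.
    By Lemma \ref{lem:clip}$(i)$, $|c(z) - \bar x| \leq \rho_0$, so \eqref{eq:g_exp} applies to $u = c(z)$, and $|g(c(z))| \lesssim 1$.
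    If $x \in [-2,\lambda]$, then $|c(z) - z| \leq C_1e^{-\lambda}$ by Lemma \ref{lem:clip}$(ii)$.
    If $x \geq \lambda$, then both $e^{-c(z)}$ and $e^{-z}$ are $\cO(e^{-\lambda})$.
    Thus $|g(c(z)) - e^{-z}| \lesssim \lambda e^{-\lambda}$ for all $x \geq -2$.

    Take $\theta$ from Lemma \ref{lem:step} and put $\chi(x) = \theta(x+2)$.
    By \eqref{eq:cauchy}, the hypotheses of Lemma \ref{lem:cutoff} hold for $f_{exp}$, $g \circ c$ and $\chi$ with $I = [-1,+\infty)$, $I' = [-2,+\infty)$, $\delta = e^{-\lambda}$ and
    \begin{align*}
        E = \exp\{\cO(m\log m)\}, \quad A = \exp\{\cO(m\log m + m\log\lambda)\},
    \end{align*}
    provided that $A^2\delta \leq 1$.
    By \eqref{eq:mlog}, $\log A \lesssim \Lambda\log K$, whereas $\delta \leq e^{-K\Lambda}$.
    We can therefore fix an absolute constant $K$ for which $2^{m+1}A^2\delta \leq \eps/2$.
    Then the clipped circuit $F = \chi \cdot (g \circ c)$ satisfies $(ii)$, and it satisfies $(i)$ with $\eps/2$ in place of $\eps$.

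    \step{Step 3: deriving the configuration.}
    Let $\varphi_{exp}$ be the network of Lemma \ref{lem:emul} that approximates $F$ within $\eps/2$.
    It has bounded width and $L \vee S \lesssim j + \log(\Lambda/\nu)$.
    By \eqref{eq:mlog}, the logarithm of its weight magnitude is at most $C\Lambda(\kappa^2 \vee 2^{12\nu})$ for an absolute constant $C \geq 1$.
    Put $C_0 = 2^{96}C$, and let $\nu$ be the largest integer with $C\Lambda 2^{12\nu} \leq \log B$.
    Then $\nu \geq 8$ and $\log\log B \lesssim \nu + \log\Lambda$.
    We claim that
    \begin{align}
        \label{eq:nu}
        \log(\Lambda/\nu) \lesssim \log(\Lambda/\log\log B).
    \end{align}
    If $\nu \geq \log\Lambda$, this follows from $\log\log B \lesssim \nu$.
    Otherwise $\log\log B \lesssim \log\Lambda$, and the right-hand side is of order $\log\Lambda$.

    If $C\Lambda\lambda^2 \leq \log B$, take $j = 0$.
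    If not, take $j = \log_2\lambda$, so that $\kappa = 1$.
    In the latter case we again have $\log\log B \lesssim \log\Lambda$, whence $j \lesssim \log\Lambda \lesssim \log(\Lambda/\log\log B)$.
    In both cases the weights are at most $B$ and the size is as stated.
\end{proof}

In \citet[Lemma 3.11]{yp}, the same accuracy is reached with $S \lesssim m^{12}\log^4(1/\eps)$, $\log B \lesssim m^{11}\log^3(1/\eps)$ and the global bound $\exp\{\cO(m^2\log(m\log(1/\eps)))\}$.
For $\log B = C_0\Lambda$, Theorem \ref{th:exp} improves all three quantities, and its total size $\cO(\log m + \log\log(1/\eps))$ matches the bound on the depth of that network.
We turn to division.

\begin{Th}[approximation of the division operation]
    \label{th:div}
    There is an absolute constant $C_0$ with the following property.
    Let $\mathrm{div}(x,y) = x/y$, $m, N \in \N$, $\eps \in (0,1)$ and $\Lambda = \log(1/\eps) + mN + m\log m$.
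    For every $B$ with $\log B \geq C_0\Lambda$, there is $\varphi_{div} \in \NN(L,W,S,B)$ such that
    \begin{align*}
        (i) &\quad \Wm{\varphi_{div} - \mathrm{div}}{[-1,1] \times [2^{-N},1]} \leq \eps, \\
        (ii) &\quad \Wm{\varphi_{div}}{\R^2} \leq \exp\{\cO(mN + m\log m)\}.
    \end{align*}
    Its configuration satisfies $\|W\|_\infty \lesssim 1$ and $L \vee S \lesssim \log(\Lambda/\log\log B)$.
\end{Th}

\begin{proof}
    Put $\lambda = K\Lambda$, where $K \geq 4$ will be fixed in Step 2.
    Take $\theta$ from Lemma \ref{lem:step} and $r$ from Lemma \ref{lem:rec} with $n = N + 3$.

    \step{Step 1: approximating the two factors.}
    Let $\alpha = 2C_1\lambda 2^{C_2 n}$ and $\rho = 1/(4\alpha)$.
    Define
    \begin{align*}
        f_1(x) &= x, & I_1 &= [-1,1], & I_1' &= [-2,2], & u_1 &= c_{-3,3,\alpha}, \\
        f_2(y) &= 1/y, & I_2 &= [2^{-N},1], & I_2' &= [2^{-N-1},2], & u_2 &= r \circ c_{2^{-N-2},3,\alpha}.
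    \end{align*}
    By Lemma \ref{lem:clip}$(i)$, each of the two clipping functions maps $\R[\rho]$ into the $2^{-C_2 n}$-neighborhood of its clipping interval.
    In particular, the second one maps $\R$ into $[2^{-n}, 2^n]$, and Lemma \ref{lem:rec} yields $|u_i| \lesssim 2^N$ on $\R[\rho]$.
    The points of $I_i'$ are at distance at least $2^{1-n}$ from the ends of the corresponding clipping interval.
    So, by Lemma \ref{lem:clip}$(ii)$, the clipping function is within $C_1e^{-\lambda}$ of the identity on $I_i'[\rho]$.
    It follows that $|u_i - f_i| \lesssim 4^N e^{-\lambda}$ on $I_i'[\rho]$.

    \step{Step 2: cutting off and multiplying.}
    Put
    \begin{align*}
        \chi_1(x) = \theta(2 + x)\,\theta(2 - x), \quad \chi_2(y) = \theta(2^{N+1}y - 1)\,\theta(2 - y), \quad F_i = \chi_i u_i.
    \end{align*}
    On $I_i$ both arguments of $\theta$ in $\chi_i$ are at least one, and outside $I_i'$ one of them is negative.
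    By Step 1, \eqref{eq:cauchy}, Lemma \ref{lem:step} and the Leibniz rule, the hypotheses of Lemma \ref{lem:cutoff} hold for $f_i, u_i, \chi_i$ with $\delta = e^{-\lambda}$ and
    \begin{align*}
        E = \exp\{\cO(mN + m\log m)\}, \quad A = \exp\{\cO(mN + m\log m + m\log\lambda)\},
    \end{align*}
    provided that $A^2\delta \leq 1$.
    Here $\log A \lesssim \Lambda\log K$ with a constant independent of $K$, so we can fix $K$ for which $2^{2m+3}A^4\delta \leq \eps/2$.
    Let $F(x,y) = F_1(x)F_2(y)$.
    Lemma \ref{lem:cutoff} and the identity $F - \mathrm{div} = (F_1 - f_1)F_2 + f_1(F_2 - f_2)$ give
    \begin{align*}
        \Wm{F}{\R^2} \leq 2^{2m+2}E^4, \quad \Wm{F - \mathrm{div}}{I_1 \times I_2} \leq 2^{2m+3}A^4\delta \leq \eps/2.
    \end{align*}

    \step{Step 3: deriving the configuration.}
    The function $F$ is a clipped circuit of length $\cO(\log(\Lambda/\nu))$ and cost $\cO(N + \log\Lambda + 2^{12\nu})$.
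    Lemma \ref{lem:emul} with accuracy $\eps/2$ yields a network of bounded width with $L \vee S \lesssim \log(\Lambda/\nu)$ that satisfies $(i)$ and $(ii)$.
    By \eqref{eq:mlog}, the logarithm of its weight magnitude is at most $C\Lambda 2^{12\nu}$.
    It remains to choose $C_0$ and $\nu$ as in Step 3 of the previous proof and to use \eqref{eq:nu}.
\end{proof}

Emulating $F_2$ alone gives the same statement for $1/y$ on $[2^{-N},1]$.
The table compares the two ends of Theorem \ref{th:div} with \citet[Lemma 3.14]{yp}, up to absolute constants.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
    & \cite{yp} & small weights & large weights \\ \hline
    $L$ & $\log(mN\log(1/\eps))$ & $\log(mN\log(1/\eps))$ & $1$ \\
    $\|W\|_\infty$ & $m^{21}N^5\log^4(1/\eps)$ & $1$ & $1$ \\
    $S$ & $m^{21}N^5\log^4(1/\eps)$ & $\log(mN\log(1/\eps))$ & $1$ \\
    $\log B$ & $m^{24}N^4\log^4(1/\eps)$ & $\Lambda$ & $e^{\Lambda}$ \\
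    $\log\Wm{\varphi_{div}}{\R^2}$ & $m^4N + m^4\log(m\log(1/\eps))$ & $mN + m\log m$ & $mN + m\log m$
\end{tabular}
\end{center}
Our entry in the last row has the optimal order, because $(i)$ forces $\Wm{\varphi_{div}}{\R^2} \geq m!\,2^{N(m+1)} - 1$.

\subsection{Lower bound on the network size}
\label{subsec:lower}

The double logarithm of $B$ in the upper bounds is not an artifact of the construction, even for the uniform norm on a fixed segment.

\begin{Th}[lower bound]
    \label{th:lower}
    Let $f(x) = 1/x$ or $f(x) = e^{-x}$, and let $\eps \in (0,1)$, $S \in \N$ and $B \geq 1$.
    If a network $\varphi \in \NN(L,W,S,B)$ of any depth and width satisfies $|\varphi - f| \leq \eps$ on $[1/2,1]$, then
    \begin{align*}
        \log(1/\eps) \leq 2^{\cO(S^3)} \log\log B.
    \end{align*}
\end{Th}

The proof uses Khovanskii's bound for Pfaffian equations, which was applied to neural networks by \cite{karpinski}.
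We first embed GELU networks into a larger family whose Taylor coefficients are polynomials in the parameters.
Fix $n \leq S$, a set $\cA \subseteq \{1, \dots, n\}$ of \emph{active} indices, and a function $Q(t) = 1 + t$ or $Q(t) = e^t$.
Consider the system
\begin{align}
    \label{eq:system}
    \begin{split}
    z_j &= b_j + w_{j0}\,t + \sum_{1 \leq i < j} w_{ji}\, z_i V_i, \quad 1 \leq j \leq n+1, \\
    U_j' &= -z_j z_j' U_j, \quad V_j' = z_j' U_j, \quad 1 \leq j \leq n, \qquad g = Q z_{n+1} - 1.
    \end{split}
\end{align}
We require that $U_j(0) = 0$ for $j \notin \cA$ and that $w_{ji} = 0$ outside a fixed set of at most $S$ pairs.
The remaining numbers $b_j, w_{ji}, U_j(0), V_j(0)$ form a parameter vector $p$ of dimension at most $5S$.
The solution is entire in $(t,p)$, since it is given recursively by
\begin{align}
    \label{eq:solution}
    U_j = \kappa_j\gamma(z_j), \quad V_j = \beta_j + \kappa_j\Phi(z_j), \quad \kappa_j = \frac{U_j(0)}{\gamma(z_j(0))}, \quad \beta_j = V_j(0) - \kappa_j\Phi(z_j(0)).
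\end{align}
An active index with $\kappa_j = 1$ and $\beta_j = 0$ is a GELU neuron, and an inactive index is a linear neuron.

\begin{Lem}[derivatives and their zeros]
    \label{lem:poly}
    Let $G \in \{z_1, \dots, z_{n+1}, g\}$ and $k \in \Z_+$.
    \begin{itemize}
        \item[(i)] $G^{(k)}(0)$ is a polynomial in $p$ of degree $\cO((k+1)S^2)$ with integer coefficients of bit size $\cO((k+1)^2S^2)$.
        \item[(ii)] For real $p$ and $c$, the function $G^{(k)} - c$ either vanishes identically or has at most $2^{\cO(S^2 + S\log(k+1))}$ real zeros.
    \end{itemize}
\end{Lem}

\begin{Lem}[the residual cannot be small]
    \label{lem:gap}
    There is a positive integer $D \leq 2^{\cO(S^2)}$, depending only on $S$, with the following property.
    For $M \in \N$, let $\cP_M$ be the set of real $p$ such that $|z_j^{(k)}(0)| \leq M$ for all $j \in \cA$ and $0 \leq k \leq D$.
    Then
    \begin{align*}
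        \max_{0 \leq k \leq D} |g^{(k)}(0)| \geq \exp\{-2^{\cO(S^3)}\log M\} \quad \text{for all } p \in \cP_M.
    \end{align*}
\end{Lem}

These lemmas are proved in Appendices \ref{sec:poly_proof} and \ref{sec:gap_proof}.
Note that Lemma \ref{lem:gap} places no bound on the weights.
The magnitude $B$ will enter only through the threshold beyond which a neuron may be treated as linear, and this threshold is logarithmic in $B$.

\begin{proof}[Proof of Theorem \ref{th:lower}]
    Discard the hidden neurons that have no non-zero outgoing weight, and number the remaining $n \leq S$ neurons layer by layer.
    Their arguments $y_1, \dots, y_n$ and the output $y_{n+1} = \varphi$ satisfy
    \begin{align*}
        y_j(x) = b_j + w_{j0}\,x + \sum_{1 \leq i < j} w_{ji}\,\gelu(y_i(x)).
    \end{align*}
    This is an instance of \eqref{eq:system}.
    Take $D$ from Lemma \ref{lem:gap}, and let $Z \leq 2^{\cO(S^3)}$ be a common bound in Lemma \ref{lem:poly}$(ii)$ for all $k \leq D + 1$.

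    \step{Step 1: linearizing saturated neurons.}
    Let $T \geq 1$.
    Each function $y_j \pm T$ vanishes identically or has at most $Z$ zeros.
    Hence there is an interval $I \subseteq [1/2,1]$ of length at least $1/(4SZ + 2)$ on which each of $y_1, \dots, y_n$ stays in one of the sets $(-\infty,-T]$, $[-T,T]$, $[T,+\infty)$.
    Let $\cA$ consist of the indices for which $y_j$ stays in $[-T,T]$.
    Replace the activation of every other neuron by zero if $y_j \leq -T$ on $I$, and by the identity if $y_j \geq T$ on $I$.
    Denote the new arguments and output by $\tilde y_j$.

    All three activations are $2$-Lipschitz.
    By Lemma \ref{lem:mills}$(ii)$, each replacement changes the value of the activation at $y_j(x)$, $x \in I$, by $\cO(e^{-T})$.
    Thus $e_j = \max_{i \leq j}\sup_I |\tilde y_i - y_i|$ satisfies $e_1 = 0$ and $e_j \leq SB(2e_{j-1} + \cO(e^{-T}))$, which gives $e_{n+1} \lesssim (3SB)^S e^{-T}$.
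    Choose
    \begin{align}
        \label{eq:T}
        T \asymp \log(1/\eps) + S\log(SB)
    \end{align}
    so that $e_{n+1} \leq \eps$, and put $\tilde g = \tilde y_{n+1}/f - 1$.
    On $I$ we then have $|\tilde g| \leq 6\eps$ and $|\tilde y_j| \leq T + 1$ for $j \in \cA$.

    For any $x_0 \in I$, substitute $x = x_0(1+t)$ if $f(x) = 1/x$, and $x = x_0 + t$ if $f(x) = e^{-x}$.
    Then $f(x) = f(x_0)/Q(t)$ with $Q(t) = 1 + t$ and $Q(t) = e^t$, respectively.
    So the functions
    \begin{align}
        \label{eq:instance}
        z_j(t) = \tilde y_j(x) \quad (j \leq n), \qquad z_{n+1}(t) = \tilde y_{n+1}(x)/f(x_0), \qquad g(t) = \tilde g(x)
    \end{align}
    form an instance of \eqref{eq:system} with the active set $\cA$.
    In particular, the bound $Z$ applies to the derivatives of $\tilde y_j$ and $\tilde g$.

    \step{Step 2: choosing the base point.}
    Let $u$ be one of the functions $\tilde g^{(k)}$ and $\tilde y_j^{(k)}$, where $j \in \cA$ and $0 \leq k < D$, and let $J$ be an interval.
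    Since $u''$ vanishes identically or has at most $Z$ zeros, $u'$ is monotone on a subinterval of $J$ of length $|J|/(Z+1)$.
    On the middle third $J'$ of this subinterval, $u'$ lies between its averages over the two outer thirds.
    Therefore,
    \begin{align*}
        \sup_{J'}|u'| \leq \frac{2}{|J'|}\sup_J |u|, \quad |J'| = \frac{|J|}{3(Z+1)}.
    \end{align*}
    Start from $I$ and apply this to all the functions $u$, in the order of increasing $k$.
    There are at most $(S+1)D$ of them, so the length $\ell$ of the final interval satisfies $\log(1/\ell) \lesssim SD\log Z \leq 2^{\cO(S^2)}$.
    Take $x_0$ in the final interval and put $A = (2/\ell)^D$, so that $\log A \leq 2^{\cO(S^2)}$.
    As $x_0 \leq 1$, the functions \eqref{eq:instance} satisfy
    \begin{align*}
        |z_j^{(k)}(0)| \leq (T+1)A, \quad |g^{(k)}(0)| \leq 6\eps A, \quad j \in \cA, \ 0 \leq k \leq D.
    \end{align*}

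    \step{Step 3: combining the bounds.}
    Lemma \ref{lem:gap} with $M = \lceil (T+1)A \rceil$ gives $6\eps A \geq \exp\{-2^{\cO(S^3)}\log M\}$.
    In view of \eqref{eq:T}, the number $v = \log(1/\eps)$ satisfies $v \leq K(\log v + \log\log B)$ for some $1 \leq K \leq 2^{\cO(S^3)}$.
    Since $K\log v \leq K\sqrt v \leq (v + K^2)/2$, we conclude that $v \leq 3K^2\log\log B$.
\end{proof}

\begin{Co}[lower bound for division]
    \label{co:lower}
    Let $N, S \in \N$, $B \geq 1$ and $\eps \in (0,1)$.
    If $\varphi \in \NN(L,W,S,B)$ satisfies $|\varphi - \mathrm{div}| \leq \eps$ on $[-1,1] \times [2^{-N},1]$, then
    \begin{align*}
        S^3 \gtrsim \log\left(\frac{N + \log(1/\eps)}{\log\log B}\right).
    \end{align*}
\end{Co}

\begin{proof}
    The function $x \mapsto 2^{1-N}\varphi(1, 2^{1-N}x)$ is a network with at most $S$ non-zero weights of magnitude at most $2B$.
    It is within $2^{1-N}\eps$ of $1/x$ on $[1/2,1]$, so Theorem \ref{th:lower} applies.
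\end{proof}

This establishes \eqref{eq:summary}.
For every sufficiently large $S$ and all $B$ large enough in terms of $S$, the best uniform error for $1/x$ or $e^{-x}$ on $[1/2,1]$ lies between $(\log B)^{-2^{CS^3}}$ and $(\log B)^{-2^{cS}}$, where $c, C > 0$ are absolute constants.
If $\log B$ is polylogarithmic in $1/\eps$, as in \cite{yp}, then $S \gtrsim (\log\log(1/\eps))^{1/3}$.
The lower bound $\Omega(\log(1/\eps))$ of \cite{tang} concerns a different situation: the weights there are bounded by a constant, and the poles of the target approach the segment as $\eps \to 0$.
In Theorem \ref{th:lower} the target is fixed and $B$ is arbitrary.

\appendix

\section{Deferred proofs}
\label{sec:deferred}

\subsection{Proof of Lemma \ref{lem:step}}
\label{sec:step_proof}

\step{Step 1: a step function with exact reciprocals.}
Let $\eta = 1/(K\lambda)$ with a large absolute constant $K$, let $\alpha = 200C_1/\eta$, and put
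\begin{align*}
    c = c_{0,1,\alpha}, \quad h = \frac{1}{1 + \eta - c} - \frac{1}{\eta + c}, \quad \theta_0 = \Phi \circ h.
\end{align*}
Fix $x \in \R$, let $\bar x$ be the closest point of $[0,1]$, and write
\begin{align*}
    w = \eta + (\bar x \wedge (1 - \bar x)), \quad \bar h = \frac{1}{1 + \eta - \bar x} - \frac{1}{\eta + \bar x}, \quad \iota = \ind(x \geq 1/2).
\end{align*}
The smaller denominator in $\bar h$ equals $w$ and the larger one is at least $1/2$.
Hence $|\bar h| \geq 1/w - 2$.
Also, $\bar h \geq 0$ if and only if $\iota = 1$.

Consider the disc $|z - x| \leq w/(800C_1)$.
It is contained in the disc of Lemma \ref{lem:clip}, and there $|c(z) - \bar x| \leq w/800 + \eta/200 \leq w/100$.
Thus $h$ is holomorphic near this disc, and
\begin{align*}
    |h(z) - \bar h| \leq \frac{2}{99w} \leq \frac{|\bar h| + 2}{40}.
\end{align*}
If $|\bar h| \geq 1$, then $\Re h(z)$ has the sign of $\bar h$, $|\Re h(z)| \geq |\bar h|/2$, and $|\Im h(z)| \leq |\Re h(z)|/2$.
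In this case Lemma \ref{lem:mills}$(ii)$ gives
\begin{align*}
    |\theta_0(z) - \iota| \lesssim e^{-|\bar h|/2} \lesssim e^{-1/(2w)}.
\end{align*}
The same estimate holds for $|\bar h| < 1$, because then $|h(z)| \leq 2$.
Cauchy's inequality and the bound $w^{-k}e^{-1/(4w)} \leq 4^k k!$ now yield
\begin{align*}
    |(\theta_0 - \iota)^{(k)}(x)| \lesssim k!\,(800C_1/w)^k e^{-1/(2w)} \leq \exp\{\cO(m\log m)\}\, e^{-1/(4w)}, \quad 0 \leq k \leq m,
\end{align*}
with constants independent of $K$.
So $\theta_0$ satisfies $(i)$.
For $x \notin (0,1)$ we have $1/w = K\lambda$.
Since $\lambda \geq m\log m$, we can fix $K$ for which $\theta_0$ satisfies $(ii)$ with $e^{-\lambda}/2$ on the right-hand side.

\step{Step 2: replacing the reciprocals.}
On the real line both denominators in $h$ lie in $[\eta/2, 3] \subset [2^{-n}, 2^n]$, where $n = \lceil \log_2(4/\eta) \rceil \lesssim \log\lambda$.
Take $r$ from Lemma \ref{lem:rec} with $K'\lambda$ in place of $\lambda$, where $K'$ is a large absolute constant, and define
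\begin{align*}
    \theta = \Phi\big(r(1 + \eta - c) - r(\eta + c)\big).
\end{align*}
This is a clipped circuit of the stated length and cost.
The function $\theta_0$ is the composition of the maps $x \mapsto (1 + \eta - c(x), \eta + c(x))$, $(u,v) \mapsto 1/u - 1/v$ and $\Phi$.
They are, respectively, $\cO(\alpha)$-regular on $\R$, $2^{C_2 n + 2}$-regular on $[2^{-n}, 2^n]^2$ and $\cO(1)$-regular on $\R$.
In passing to $\theta$, we perturb the second map by at most $2e^{-K'\lambda}$.
By Lemma \ref{lem:stab}$(ii)$ and \eqref{eq:mlog},
\begin{align*}
    \Wm{\theta - \theta_0}{\R} \leq \exp\{\cO(m\log m + m\log\lambda) - K'\lambda\} \leq e^{-\lambda}/2
\end{align*}
if $K'$ is large enough.
Both claims follow.
\myendproof

\subsection{Proof of Lemma \ref{lem:poly}}
\label{sec:poly_proof}

Regard $t$, $Q$, $b_j$, $w_{ji}$, $U_j$, $V_j$ as variables, and call the sum of the absolute values of the coefficients of a polynomial its norm.
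By induction, $z_j$ is an integer polynomial of degree at most $2j$ and norm at most $2^j$.
The recursion
\begin{align*}
    z_j' = w_{j0} + \sum_{1 \leq i < j} w_{ji}\, z_i'\,(V_i + z_iU_i)
\end{align*}
shows that $z_j'$ is an integer polynomial of degree $\cO(j^2)$ and norm $2^{\cO(j^2)}$.
Both polynomials involve $U_i, V_i$ only for $i < j$.
Hence the derivative of each variable is an integer polynomial of degree $\cO(S^2)$ and norm $2^{\cO(S^2)}$.
Differentiating a polynomial of degree $d$ therefore increases its degree by $\cO(S^2)$ and multiplies its norm by at most $d\,2^{\cO(S^2)}$.
Doing so $k$ times and substituting $t = 0$, $Q = 1$ proves $(i)$.

For real $p$, the same formulas show that $Q, U_1, V_1, \dots, U_n, V_n$ is a Pfaffian chain on $\R$ of order at most $3S$ and degree $\cO(S^2)$.
Let $u = G^{(k)} - c$.
By Lemma \ref{lem:khov}, each equation $u = \delta$ has at most $2^{\cO(S^2 + S\log(k+1))}$ non-degenerate solutions.
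If the analytic function $u \not\equiv 0$ has $q$ distinct zeros, then the equations $u = \delta$ and $u = -\delta$ have together at least $q$ solutions for all small $\delta > 0$.
These are non-degenerate when $\pm\delta$ are not critical values of $u$, and $(ii)$ follows.
\myendproof

\subsection{Proof of Lemma \ref{lem:gap}}
\label{sec:gap_proof}

Steps 1 and 2 bound the multiplicity of a zero in a degenerating Pfaffian family.
Estimates of this type are due to \cite{gabrielov}; we derive the one we need by separating real and imaginary parts, as in \cite{khovanskii}.
Describing degenerate circuits by Laurent series is familiar from the theory of border complexity; see \cite{burgisser}.
We say that $z_i$ \emph{precedes} $z_j$ if $i < j$, and that $z_1, \dots, z_n$ precede $g$.

\step{Step 1: counting complex zeros.}
We claim that there is $D \leq 2^{\cO(S^2)}$ with the following property.
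Let $p$ be real, $G \in \{z_1, \dots, z_n, g\}$ and $R > 0$.
Let $\Delta \subseteq \{|t| < 1\}$ be a disc on which every active $z_i$ preceding $G$ satisfies
\begin{align}
    \label{eq:box}
    |\Re z_i| < R, \quad |\Im z_i| < 1/R.
\end{align}
Then, for every $c \in \CC$, the function $G - c$ has at most $D$ simple zeros in $\Delta$.

To see this, introduce a complex variable $\zeta_i$ for each active $z_i$ preceding $G$.
In the first line of \eqref{eq:system}, substitute $V_i = \beta_i + \kappa_i\Phi(\zeta_i)$ for these indices and $V_i = \beta_i$ for the inactive ones.
This expresses each relevant $z_j$ as a polynomial $Z_j$ of degree at most $j$ in $t$ and $\Phi(\zeta_i)$, $i < j$.
Likewise, it expresses $G$ as a polynomial $Z_G$ of degree $\cO(S)$ in $t$, $Q(t)$ and the $\Phi(\zeta_i)$.
The equations $\zeta_i = Z_i$ are triangular, and their solution is $\zeta_i = z_i(t)$.
So distinct simple zeros of $G - c$ in $\Delta$ give distinct non-degenerate solutions of the system $\zeta_i = Z_i$, $Z_G = c$ in the box
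\begin{align*}
    |\Re t| < 1, \quad |\Im t| < 1, \quad |\Re\zeta_i| < R, \quad |\Im\zeta_i| < 1/R.
\end{align*}
They remain non-degenerate when the system is split into real and imaginary parts.

For $\zeta = \xi + \mathrm{i}\eta$ with $|\xi\eta| < 1$, the functions
\begin{align*}
    h_1 = e^{(\eta^2 - \xi^2)/2}, \quad h_2 = \tan(\xi\eta), \quad h_3 = \cos(\xi\eta), \quad \Re\Phi(\zeta), \quad \Im\Phi(\zeta)
\end{align*}
form a Pfaffian chain of degree three, because $\tan' = 1 + \tan^2$, $\cos' = -\tan \cdot \cos$ and $\sqrt{2\pi}\,\Phi'(\zeta) = h_1h_3(1 - \mathrm{i}h_2)$.
Similarly, the real and imaginary parts of $e^t$ are polynomials in the chain $e^{\Re t}$, $\tan(\Im t)$, $\cos(\Im t)$.
We thus have $\cO(S)$ real equations of degree $\cO(S)$ in a chain of order $\cO(S)$ and degree three.
Lemma \ref{lem:khov} bounds the number of their non-degenerate solutions by $2^{\cO(S^2)}$, independently of $R$, $p$ and $c$.

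\step{Step 2: degeneration along a curve.}
Put
\begin{align*}
    e_* = \inf_{p \in \cP_M} \max_{0 \leq k \leq D}|g^{(k)}(0)|.
\end{align*}
This number is finite, since $0 \in \cP_M$.
Suppose, for the sake of contradiction, that $e_* = 0$.
By Lemma \ref{lem:poly}$(i)$, the conditions $p \in \cP_M$ and $\max_{k \leq D}|g^{(k)}(0)| \leq s$ define a semialgebraic set of pairs $(s,p)$, and its fiber over each $s > 0$ is non-empty.
It has a semialgebraic section $s \mapsto p(s)$ \citep[Chapter 6]{vdd}.
The coordinates of $p(s)$ are algebraic functions of $s$, so they have convergent Puiseux expansions for small $s > 0$.
After replacing $s$ by a power of $s$, we may assume that they are Laurent series with real coefficients and finitely many negative powers, convergent for $0 < |s| < s_0$.
For small $s > 0$ we have $p(s) \in \cP_M$, and $g^{(k)}(0) \to 0$ for all $k \leq D$ as $s \downarrow 0$.
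From now on, the functions in \eqref{eq:system} depend on $(t,s)$.

Let $\cF$ be the ring of functions $F(t,s) = \sum_{l \geq 0}F_l(t)s^l$ that are holomorphic on $\CC \times \{|s| < s_0\}$ and for which each $F_l$ is real-valued and of polynomial growth on $\R$.
The rate of growth may depend on $l$.
If $F \in \cF$, then $\Phi \circ F \in \cF$.
Indeed, each coefficient of $\Phi \circ F$ is a real polynomial in finitely many of the functions $F_l$ and $\Phi^{(k)}(F_0)$, and every $\Phi^{(k)}$ is bounded on $\R$.

Let $G \in \{z_1, \dots, z_n, g\}$.
Assume that all active $z_i$ preceding $G$ belong to $\cF$ and that $G = s^\ell F$, where $\ell \in \Z$, the function $F$ is holomorphic on $\CC \times \{|s| < s_0\}$, and $F_0 = F(\cdot,0) \not\equiv 0$.
We claim that
\begin{align}
    \label{eq:order}
    \lim_{s \downarrow 0} \, s^{-\ell}\max_{0 \leq k \leq D}|\partial_t^k G(0,s)| > 0.
\end{align}
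This amounts to saying that the order $\mu$ of vanishing of $F_0$ at $t = 0$ is at most $D$.
We may assume $\mu \geq 1$.
For the active $z_i$ preceding $G$, the numbers $z_i(0,0)$ are real.
By continuity, there are $R$ and a disc $\Delta$ centered at zero such that \eqref{eq:box} holds on $\Delta$ for all small $s > 0$.
Shrink $\Delta$ so that $F_0$ has no zero other than $t = 0$ in its closure.
By Rouch\'e's theorem, $F(\cdot,s) - c$ has $\mu$ zeros in $\Delta$, counted with multiplicity, for all small $s > 0$ and small $c \in \CC$.
Fix such an $s$, and choose $c$ that is not a critical value of $F(\cdot,s)$.
Then $G(\cdot,s) - s^\ell c$ has $\mu$ simple zeros in $\Delta$, and Step 1 gives $\mu \leq D$.

\step{Step 3: positivity of $e_*$.}
We show by induction on $j \leq n$ that $z_j, V_j \in \cF[1/s]$, and that $z_j \in \cF$ if $j \in \cA$.
The inclusion $z_j \in \cF[1/s]$ follows from \eqref{eq:system} and the induction hypothesis.
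If $j \notin \cA$, then $V_j$ is a coordinate of $p(s)$ and belongs to $\cF[1/s]$.
Let $j \in \cA$.
Either $z_j \equiv 0$, or $z_j = s^\ell F$ with $F \in \cF$ and $F_0 \not\equiv 0$.
In the latter case, \eqref{eq:order} and $p(s) \in \cP_M$ force $\ell \geq 0$.
So $z_j \in \cF$, and hence $\Phi(z_j) \in \cF$.
The function $\gamma(z_j(0,s))$ is holomorphic and has no zeros in $\{|s| < s_0\}$.
Therefore $\kappa_j$ and $\beta_j$ in \eqref{eq:solution} belong to $\cF[1/s]$, and so does $V_j$.
This completes the induction.

It follows that $z_{n+1} \in \cF[1/s]$.
Since $\max_{k \leq D}|\partial_t^k g(0,s)| \to 0$, relation \eqref{eq:order} shows that the expansion of $g = Qz_{n+1} - 1$ contains only positive powers of $s$.
Let $h(t)$ be the coefficient of $s^0$ in $z_{n+1}$.
Then $h$ is an entire function of polynomial growth on $\R$, and $Qh \equiv 1$.
For $Q = 1 + t$ this fails at $t = -1$, and for $Q = e^t$ it fails as $t \to -\infty$.
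The contradiction proves that $e_* > 0$.

\step{Step 4: an effective bound.}
The set
\begin{align*}
    \{y \in \R : \text{there is } p \in \cP_M \text{ with } |g^{(k)}(0)| \leq y \text{ for all } 0 \leq k \leq D\}
\end{align*}
is a half-line with the endpoint $e_*$.
By Lemma \ref{lem:poly}$(i)$, its description has at most $5S$ quantified variables and involves integer polynomials of degree $2^{\cO(S^2)}$ and bit size $2^{\cO(S^2)}\log M$.
By Lemma \ref{lem:qe}, it can be described by sign conditions on polynomials in $\Z[y]$ of bit size $b \leq 2^{\cO(S^3)}\log M$.
Some non-zero polynomial among them vanishes at $e_*$, as otherwise all the signs would be constant near $e_*$.
Cauchy's bound for the non-zero roots of an integer polynomial gives $e_* \geq 1/(1 + 2^b)$, which is the required inequality.
\myendproof

\section{Auxiliary results}
\label{sec:aux}

\begin{Lem}[Gaussian tails in the complex plane]
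    \label{lem:mills}
    Let $\mills(z) = \Phi(-z)/\gamma(z)$.
    \begin{itemize}
        \item[(i)] If $\Re z > 0$, then $|z\mills(z) - 1| \leq (\Re z)^{-2}$. If $z > 0$, then $0 < z\mills(z) < 1$.
        \item[(ii)] If $|\Im z| \leq 1 + |\Re z|/2$, then
        \begin{align*}
            |\Phi(z) - \ind(\Re z \geq 0)| \vee |\gelu(z) - z\,\ind(\Re z \geq 0)| \lesssim e^{-|\Re z|}.
        \end{align*}
    \end{itemize}
\end{Lem}

\begin{proof}
    The identity $\mills(z) = \int_0^\infty e^{-zu - u^2/2}\,\dd u$ holds for real $z$ and hence for all $z \in \CC$.
    Since $\int_0^\infty (z + u)e^{-zu - u^2/2}\,\dd u = 1$, we have $1 - z\mills(z) = \int_0^\infty u e^{-zu - u^2/2}\,\dd u$, which implies $(i)$.
    For $\Re z \geq 0$, the first identity gives $|\mills(z)| \leq \sqrt{\pi/2}$.
    Under the condition of $(ii)$, $(\Im z)^2 \leq 2 + (\Re z)^2/2$, and so
    \begin{align*}
        |\Phi(-z)| \leq \tfrac12 e^{((\Im z)^2 - (\Re z)^2)/2} \leq \tfrac{e}{2}\,e^{-(\Re z)^2/4}, \quad \Re z \geq 0.
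    \end{align*}
    It remains to use $\Phi(z) + \Phi(-z) = 1$ and $|z| \leq 1 + 3|\Re z|/2$.
\end{proof}

\begin{Lem}[stability of compositions]
    \label{lem:stab}
    For $1 \leq i \leq k$, let $G_i$ be $R_i$-regular on a real set $X_i$, with $G_i(X_i) \subseteq X_{i+1}$ for $i < k$ and $G_k$ scalar.
    Put $G = G_k \circ \dots \circ G_1$ and $P = \prod_{i=1}^k (2R_i^2)$.
    \begin{itemize}
        \item[(i)] If $x \in X_1$ and $\|z - x\|_\infty \leq 1/(2P)$, then $|G(z) - G(x)| \leq P\|z - x\|_\infty$.
        \item[(ii)] Suppose that each $\tilde G_i$ is holomorphic near $X_i[1/R_i]$ and that $\|\tilde G_i - G_i\|_\infty \leq \delta \leq 1/(2P)$ on this set. Then
        \begin{align*}
            \Wm{\tilde G_k \circ \dots \circ \tilde G_1 - G}{X_1} \leq m!\,(2P)^{m+1}\delta.
        \end{align*}
    \end{itemize}
\end{Lem}

\begin{proof}
    By Cauchy's inequality along complex lines, $G_i$ is $2R_i^2$-Lipschitz with respect to $\|\cdot\|_\infty$ on every polydisc of radius $1/(2R_i)$ centered in $X_i$.
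    Take $x$ and $z$ as in $(i)$.
    Let $x_i$ and $z_i$ be their images under $G_i \circ \dots \circ G_1$, let $\tilde z_i$ be the image of $z$ under $\tilde G_i \circ \dots \circ \tilde G_1$, and put $P_i = \prod_{j \leq i}(2R_j^2)$.
    We claim that
    \begin{align*}
        \|z_i - x_i\|_\infty \leq P_i\|z - x\|_\infty, \quad \|\tilde z_i - z_i\|_\infty \leq (P_i - 1)\delta.
    \end{align*}
    This is trivial for $i = 0$.
    If it holds for $i - 1$, then $z_{i-1}$ and $\tilde z_{i-1}$ are within $P_{i-1}/P \leq 1/(2R_i)$ of $x_{i-1} \in X_i$.
    The Lipschitz bound and the inequality $2R_i^2(P_{i-1} - 1) + 1 \leq P_i - 1$ then give the claim for $i$.
    For $i = k$ we obtain $(i)$, and $(ii)$ follows from \eqref{eq:cauchy} with $\rho = 1/(2P)$.
\end{proof}

\begin{Lem}[multiplication by a cutoff function]
    \label{lem:cutoff}
    Let $I \subseteq I'$ be intervals, $1 \leq E \leq A$ and $0 < \delta \leq A^{-2}$.
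    Suppose that smooth functions $f, u, \chi$ satisfy
    \begin{gather*}
        \Wm{f}{I'} \vee \Wm{\chi}{\R} \leq E, \quad \Wm{u}{\R} \leq A, \\
        \Wm{u - f}{I'} \vee \Wm{1 - \chi}{I} \vee \Wm{\chi}{\R \setminus I'} \leq A\delta.
    \end{gather*}
    Then $\Wm{\chi u - f}{I} \leq 2^{m+1}A^2\delta$ and $\Wm{\chi u}{\R} \leq 2^{m+1}E^2$.
\end{Lem}

\begin{proof}
    By the Leibniz rule, the norm of a product is at most $2^m$ times the product of the norms.
    The first claim follows from $\chi u - f = (\chi - 1)u + (u - f)$.
    The norm of $\chi u$ is at most $2^mE(E+1)$ on $I'$ and at most $2^mA^2\delta \leq 2^m$ on $\R \setminus I'$.
\end{proof}

Real analytic functions $h_1, \dots, h_r$ on a domain in $\R^d$ form a \emph{Pfaffian chain} of order $r$ and degree $\alpha \geq 1$ if each partial derivative of $h_j$ is a polynomial of degree at most $\alpha$ in $x, h_1, \dots, h_j$.
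A solution of $d$ equations in $d$ unknowns is \emph{non-degenerate} if the Jacobian matrix is invertible there.

\begin{Lem}[\cite{khovanskii}; see also \cite{gv}, Section 3]
    \label{lem:khov}
    Let $h_1, \dots, h_r$ be a Pfaffian chain of degree $\alpha$ on $\R^d$, and let $f_1, \dots, f_d$ be real polynomials of degree at most $\beta \geq 1$ in $x, h_1, \dots, h_r$.
    Then the system $f_1 = \dots = f_d = 0$ has at most
    \begin{align*}
        2^{r(r-1)/2}\,\beta^d\,\big(d(\alpha + \beta)\big)^r
    \end{align*}
    non-degenerate solutions.
    For a chain on a bounded open box, the same holds with $r + d$ and $\alpha + 2$ in place of $r$ and $\alpha$.
\end{Lem}

The second statement reduces to the first by writing each coordinate $x_i$ as an affine function of $\tanh s_i$, $s_i \in \R$, and placing the functions $\tanh s_i$ at the beginning of the chain.

\begin{Lem}[quantifier elimination, \cite{bpr}, Theorem 14.16]
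    \label{lem:qe}
    Let $\Psi(x,y)$, where $x \in \R^k$ and $y \in \R$, be a Boolean combination of sign conditions on integer polynomials of degree at most $d \geq 2$ with coefficients of bit size at most $b$.
    Then the set $\{y \in \R : \exists x \ \Psi(x,y)\}$ is defined by a Boolean combination of sign conditions on polynomials in $\Z[y]$ with coefficients of bit size at most $b\,d^{\cO(k)}$.
\end{Lem}

\end{document}
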